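# Necessary and Sufficient Conditions for the Preservation of Detectability under Consistent Discretization

Claude

*Autonomous unpublished manuscript*

**Abstract.** State estimators are usually built on a numerical discretization of a continuous-time plant. We determine which detectable plants remain detectable under every consistent discretization with small sampling period. Detectability means incremental input/output-to-state stability near a compact operating set. The dynamics are $C^1$, and the output is a $C^2$ constant-rank function of the state plus a $C^1$ function of the inputs. We prove that detectability is preserved if and only if the plant is exponentially detectable from its noise-free output and the first derivative of that output. Equivalently, one convex condition on the continuous-time data is feasible. For input-affine plants with convex input sets, the criterion is ordinary exponential detectability. Whenever the criterion fails, we construct a consistent scheme whose models are undetectable for all small sampling periods. We also give a detectable polynomial system whose exact discretizations are all detectable, but for which every Runge–Kutta method yields undetectable models at all small sampling periods.

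## I. Introduction

Incremental input/output-to-state stability (i-IOSS) is a standard notion of nonlinear detectability. It is necessary for robustly stable state estimation [2], [3], and it underlies stability guarantees for moving horizon estimation [4]. In practice, it is needed for an approximate discrete-time (ADT) model, while the plant is given in continuous time (CT). One therefore wants to know when the model inherits detectability from the plant.

The closest earlier work is that of Siriya, Schiller, Lopez and Müller [1]. They assume that a Lipschitz CT system satisfies a linear matrix inequality (LMI) with a constant Lyapunov matrix. They show that every scheme with consistent linearizations then satisfies a corresponding LMI below an explicit sampling period. Their condition is only sufficient, and it leaves open whether detectability of the plant alone would be enough.

Other related results answer different questions. The sampled-data framework of [5], [6] transfers a design from the approximate model to the exact one. Ammar and Vivalda [7] show that exact sampling preserves observability on compact manifolds under an infinitesimal observability hypothesis. Necessary differential conditions for observers are derived in [8], with exponential convergence assumed. We know of no earlier necessary and sufficient condition for detectability to survive approximate discretization.

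This paper gives such a condition near compact sets, for outputs of constant rank with additive dependence on the inputs.

Firstly, we show that an i-IOSS system stays i-IOSS under all consistent schemes exactly when it is exponentially i-IOSS from its noise-free output and one derivative of that output. The main work is necessity. Its hypothesis contains no convergence rate and allows arbitrary gains that depend on the sampling period, yet it forces an exponential rate.

Secondly, we show that this property is equivalent to a convex condition that generalizes the LMI of [1] for linear outputs on convex sets. For polynomial data, it is equivalent to feasibility of some member of a sequence of finite LMIs. For input-affine systems with convex input sets, the output derivative can be omitted and all consistent schemes share one i-IOSS Lyapunov function.

Lastly, we show that standard methods can lose detectability as well. One polynomial system with three states defeats every Runge–Kutta (RK) method, explicit or implicit, of any order.

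The necessity result is modeled on Mañé's theorem that $C^1$-robustly expansive diffeomorphisms are quasi-Anosov [9]. For systems without inputs, we use the ergodic closing lemma [10], [11]. For systems with inputs, we give a direct closing construction. The final perturbation adapts ideas of Franks [12] and Mañé [10] so that outputs agree exactly. The convex condition and its duality with invariant measures follow the auxiliary-function method of [13] and its application to Lyapunov exponents in [14]. Output derivatives appear in a related notion of detectability in [15].

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $\|\cdot\|_{C^1}$ for the sum of the supremum norms of a map and its Jacobian. The closed $r$-neighborhood of a set $\mathcal X$ is $\mathcal X_r$. The orthogonal projector onto a subspace $E$ is $P_E$, and $C^\dagger$ is the pseudoinverse of $C$. The symbol $\Delta$ denotes the difference of a quantity between two trajectories. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning.

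## II. Problem Setup

Consider the CT system
$$\dot x=f(x,w),\qquad y=h(x)+h_0(w),\tag{1}$$
with $x\in\mathbb R^n$ and $w=(u,d)\in\mathbb R^q\times\mathbb R^m$. The input $u$ is unknown and $d$ is known. We allow $q=0$ and $m=0$.

Fix nonempty compact sets $\mathcal X,\mathcal U,\mathcal D$, which need not be convex or invariant. Put $\mathcal W=\mathcal U\times\mathcal D$, $\mathcal Z=\mathcal X\times\mathcal W$ and $\mathcal Z_r=\mathcal X_r\times\mathcal U_r\times\mathcal D_r$. Write $A=\partial_xf$ and $C=\partial_xh$.

**Assumption 1.** The maps $f$ and $h_0$ are $C^1$, the map $h$ is $C^2$, and $C(x)$ has constant rank on a neighborhood of $\mathcal X$.

This includes every output $y=Cx+h_0(w)$ with a constant matrix $C$. The ADT systems are
$$x^+=F_\tau(x,w),\qquad y=h(x)+h_0(w),\tag{2}$$
where the $F_\tau$ are $C^1$ maps, defined on a fixed neighborhood of $\mathcal Z$ for all small $\tau>0$.

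**Definition 1 (Consistency).** Let $f_\tau=(F_\tau-x)/\tau$. The family $\{F_\tau\}$ is *consistent* if $f_\tau\to f$, $\partial_xf_\tau\to\partial_xf$ and $\partial_uf_\tau\to\partial_uf$ uniformly on some $\mathcal Z_r$, $r>0$, as $\tau\to0$.

The first limit is classical consistency. The other two are the consistency of linearizations of [1]. Exact discretization with held inputs is consistent. So is every RK method whose weights sum to one, by the implicit function theorem applied to its stage equations.

**Definition 2 (i-IOSS).** A system is *i-IOSS on $\mathcal Z_r$* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that
$$|\Delta x(t)|\le\beta(|\Delta x(0)|,t)+\gamma\Big(\sup_{0\le t'<t}\big(|\Delta u(t')|+|\Delta y(t')|\big)\Big)\tag{3}$$
for any two trajectories that have the same $d$ and stay in $\mathcal Z_r$ up to time $t$. It is *exponentially i-IOSS on $\mathcal Z_r$* if, for some $c,\kappa>0$, all such pairs satisfy
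$$|\Delta x(t)|^2\le c\,\mathrm e^{-\kappa t}|\Delta x(0)|^2+c\int_0^t\mathrm e^{-\kappa(t-t')}\big(|\Delta u|^2+|\Delta y|^2\big)\,dt'.\tag{4}$$
In CT, inputs are piecewise continuous. In discrete time, the integral is a sum over $0\le t'<t$. "Near $\mathcal Z$" means on some $\mathcal Z_r$ with $r>0$.

We will disprove i-IOSS using the following objects.

**Definition 3 (Hidden pair).** A *hidden pair* of (2) consists of two trajectories $(x_k)_{k\le0}$ and $(\tilde x_k)_{k\le0}$ with identical inputs, identical outputs and $x_0\ne\tilde x_0$.

A hidden pair in $\mathcal Z_r$ rules out i-IOSS there, since (3) would give $|x_0-\tilde x_0|\le\beta(\operatorname{diam}\mathcal X_r,k)$ for all $k$.

To state the convex condition, write a pair of states as $x$ and $\tilde x=x+se$, with $z=(x,s,e)$ in the compact set
$$\mathcal S=\{(x,s,e):\ s\ge0,\ |e|=1,\ x\in\mathcal X,\ x+se\in\mathcal X\}.$$
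Points with $s=0$ represent infinitesimally close states. Define
$$\bar A(z,w)=\int_0^1A(x+\lambda se,w)\,d\lambda,\qquad a=e^\top\bar Ae,\qquad \Gamma=(f,\ as,\ \bar Ae-ae).$$
Two solutions with a common input obey $\dot z=\Gamma(z,w)$. Define also
$$H_0(x,w)=h(x),\qquad H_1(x,w)=\big(h(x),\,C(x)f(x,w)\big),$$
so that $H_1$ consists of $h(x)$ and its time derivative. For $i=0,1$, let
$$\bar H_i(z,w)=\int_0^1\partial_xH_i(x+\lambda se,w)\,d\lambda,\qquad \mathcal N_i=\{(z,w)\in\mathcal S\times\mathcal W:\ \bar H_i(z,w)e=0\}.$$

**Definition 4 (Secant conditions).** The *secant condition of order $i$* holds if some $\psi\in C^1(\mathbb R^{2n+1})$ satisfies
$$L\psi:=a+\partial_z\psi\,\Gamma<0\quad\text{on }\mathcal N_i.\tag{5}$$

Inequality (5) is affine in $\psi$. Since $\mathcal N_i$ is compact, $\psi$ may be taken to be a polynomial. The condition of order 0 implies that of order 1.

**Remark 1.** Let $\mathcal X$ be convex and $C$ constant. The CT LMI of [1] implies $PA+A^\top P+\kappa P\preceq C^\top RC$ on $\mathcal Z$. Choosing $\psi=\frac12\log(e^\top Pe)$ near $|e|=1$ gives $L\psi=e^\top P\bar Ae/(e^\top Pe)\le-\kappa/2$ on $\mathcal N_0$. That LMI therefore yields one particular solution of (5).

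## III. Results

Sec. III-A states the characterization. Sec. III-B derives Lyapunov functions and finite tests, and Sec. III-C treats RK methods. The proofs are in the appendix.

### A. Characterization of preserved detectability

**Theorem 1.** *Let Ass. 1 hold, and suppose that (1) is i-IOSS near $\mathcal Z$. The following statements are equivalent.*

1. *For every consistent family there are $r,\tau_1>0$ such that (2) is i-IOSS on $\mathcal Z_r$ for each $\tau\in(0,\tau_1)$.*
2. *Statement 1 holds with "exponentially i-IOSS" in place of "i-IOSS".*
3. *The system $\dot x=f(x,w)$ with output $H_1$ is exponentially i-IOSS near $\mathcal Z$.*
4. *The secant condition of order 1 holds.*

*If these statements fail, there is a consistent family such that, for every $r>0$, system (2) has a hidden pair in $\mathcal Z_r$ for all sufficiently small $\tau$. For this family, $f_\tau\to f$ near $\mathcal Z$ in $C^1$ with respect to all of $(x,u,d)$.*

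The gains in statements 1 and 2 may depend on $\tau$. The theorem concerns the whole class of consistent schemes, and the family in its last part is constructed from the given system. A particular scheme may still preserve detectability when the statements fail.

**Remark 2.** The rank assumption cannot be dropped. For $\dot x=0$, $y=x^3$ and $\mathcal X=[-1,1]$, statement 1 holds because $|\Delta x|^3\le4|\Delta y|$. Statement 4 fails at $z=(0,0,1)$.

### B. Lyapunov functions and finite tests

The sufficiency part of Thm. 1 comes with a Lyapunov function, and it does not require (1) to be i-IOSS. For $\xi=\tilde x-x$, define
$$V(x,\xi)=|\xi|^2\exp\big(2\psi(x,|\xi|,\xi/|\xi|)\big),\qquad V(x,0)=0.\tag{6}$$
On bounded sets, $V$ lies between two positive multiples of $|\xi|^2$.

**Proposition 1.** *Let Ass. 1 hold, and let a polynomial $\psi$ satisfy the secant condition of order $i$. Then $\dot x=f(x,w)$ with output $H_i$ is exponentially i-IOSS near $\mathcal Z$.*

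*Moreover, for every consistent family there are $r,\tau_1,\kappa,c>0$ with the following property. For $\tau\in(0,\tau_1)$ and any two points of $\mathcal Z_r$ with the same $d$,*
$$V^+\le(1-\kappa\tau)V+c\tau\big(|\Delta u|^2+|\Delta y|^2\big)\qquad\text{if }i=0,\tag{7}$$
$$V^+\le(1-\kappa\tau)V+c\tau\Big(|\Delta u|^2+|\Delta h|^2+\Big|\frac{\Delta h^+-\Delta h}{\tau}\Big|^2\Big)\qquad\text{if }i=1.\tag{8}$$
*Here the superscript $+$ denotes evaluation at the successor states. In both cases, (2) is exponentially i-IOSS on $\mathcal Z_r$.*

For a large class of plants, the output derivative can be omitted.

**Corollary 1.** *Let Ass. 1 hold, let $f$ be affine in $w$, and let $\mathcal W$ be convex. This includes systems without inputs. The following statements are equivalent.*

- *(a) System (1) is i-IOSS near $\mathcal Z$, and statement 1 of Thm. 1 holds.*
- *(b) System (1) is exponentially i-IOSS near $\mathcal Z$.*
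- *(c) The secant condition of order 0 holds.*

*In that case, one function (6) satisfies (7) for every consistent family.*

Inequality (7) has the same dependence on $\tau$ as the Lyapunov inequality of [1]. Thus, for these plants, qualitative preservation of detectability already implies that quantitative conclusion, with (6) replacing the quadratic function.

**Corollary 2.** *In the setting of Thm. 1, let $f$ and $h$ be polynomial, and let $\mathcal X$ and $\mathcal W$ be defined by finitely many non-strict polynomial inequalities. Write $\mathcal N_1=\{g_1\ge0,\dots,g_l\ge0\}$ with polynomials $g_j$. The statements of Thm. 1 hold if and only if*
$$-L\psi-\kappa=\sum_{\alpha\in\{0,1\}^l}\sigma_\alpha\,g_1^{\alpha_1}\cdots g_l^{\alpha_l}$$
*for some $\kappa>0$, some polynomial $\psi$ and some sums of squares $\sigma_\alpha$. For each bound on the degrees, this is a finite LMI problem.*

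### C. Loss of detectability under every Runge–Kutta method

By an RK method we mean a fixed real Butcher tableau whose weights sum to one, applied with the input held over each step. For implicit methods, we use the solution of the stage equations that is continued from $\tau=0$.

**Theorem 2.** *Let $q=0$, $\mathcal X=[1,3]\times[-1,1]^2$ and $\mathcal D=[-1,1]$, and consider*
$$\dot x_1=d\,x_1,\qquad \dot x_2=2d\,x_2-x_2^3,\qquad \dot x_3=\tfrac12d\,x_3-x_3^3,\qquad y=x_1.\tag{9}$$
*This system is i-IOSS on $\mathcal Z_{1/2}$, and so is its exact discretization for every $\tau>0$. For every RK method there is $\tau_1>0$ such that the resulting ADT system has a hidden pair in $\mathcal Z$ for every $\tau\in(0,\tau_1)$.*

## IV. Example

We illustrate why exactly one output derivative appears in Thm. 1. Let $q=0$, $\mathcal X=[-1,1]^4$, $\mathcal D=\{-1,1\}$ and
$$\dot x_1=x_2,\qquad \dot x_2=d\,x_3,\qquad \dot x_3=0,\qquad \dot x_4=x_3^3.$$
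If the output contains $x_1$ and $x_4$, then on $\mathcal Z_1$ and for $t\ge1$,
$$|\Delta x_3|^3\le8\sup|\Delta y|,\qquad |\Delta x_2(t)|\le2\sup|\Delta y|+2|\Delta x_3|.$$
Together with Gronwall's inequality for $t<1$, this gives i-IOSS.

First take $y=(x_1,x_2,x_4)$. Compare the zero solution with the solution from $(0,0,\sigma,0)$, and let $d$ alternate increasingly fast. In the limit, (4) would give $\sigma^2\le c\,\mathrm e^{-\kappa t}\sigma^2+ct^3\sigma^6$. This fails if $t$ is large and $\sigma$ is then chosen small, so the system is not exponentially i-IOSS. Nevertheless, $\mathcal N_1$ is empty, and every consistent scheme gives exponentially i-IOSS models for small $\tau$.

Now take $y=(x_1,x_4)$. The state can be read off from $y,\dot y,\ddot y$ and $d$. However, the point $x=0$, $s=0$, $e=(0,0,1,0)$ lies in $\mathcal N_1$ for both values of $d$, and the two values of $L\psi$ there sum to zero. By Thm. 1, some consistent scheme is undetectable for all small $\tau$.

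## V. Conclusion

Near compact sets and under Ass. 1, detectability survives all consistent discretizations exactly when it is exponential with respect to $h(x)$ and its first derivative. This property has a lossless convex certificate. Without it, every RK method can fail on the same plant. We have not treated necessity for outputs whose rank varies or whose state dependence changes with the inputs.

## Appendix

The results of Secs. III-A and III-B depend only on $f$ near $\mathcal Z$. In their proofs, we therefore cut off $f$ outside $\mathcal Z_1$ and assume that it has compact support. The letter $c$ denotes positive constants that may change from line to line. We use three known tools.

**(T1) Superposition principle** [17, Thm. 8.2.1]. Let $B$ be a bounded Borel vector field on a Euclidean space. Let $\nu$ be a probability measure with $\int\partial_z\psi\,B\,d\nu=0$ for all smooth compactly supported $\psi$. Then there is a probability measure on the absolutely continuous solutions of $\dot z=B(z)$, $0\le t\le1$, under which every $z(t)$ has law $\nu$.

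**(T2) Ergodic closing lemma for flows** [11]. Let $f$ be a $C^1$ vector field on a closed manifold, with flow $\phi$. For each invariant Borel probability measure, almost every $x$ is an equilibrium or is *strongly closable*. The latter means that, for every $\varepsilon>0$, there are a $C^1$ field $g$ within $\varepsilon$ of $f$ in $C^1$, a point $p$ and $T>0$ such that $\phi^g_T(p)=p$ and $\operatorname{dist}(\phi^g_t(p),\phi_t(x))<\varepsilon$ on $[0,T]$.

We apply (T2) in $\mathbb R^n$ by identifying opposite faces of a large cube and cutting off $g$ near these faces.

**(T3) Chattering**, see [18]. A *relaxed input* is a measurable family $\mu_t$ of probability measures on a compact input set. We write $G(x,\mu_t)=\int G(x,w)\,\mu_t(dw)$, and $\Sigma(\mu)$ for the support of $dt\,\mu_t(dw)$.

On a compact time interval with grid points $t_k$ of spacing $\theta\to0$, there are values $w_k$ whose step functions converge weakly to $\mu$ and for which $\max_k\operatorname{dist}((t_k,w_k),\Sigma(\mu))\to0$. To obtain them, cut the interval into blocks of length about $\sqrt\theta$. On each block, choose the $w_k$ in the support of the time average of $\mu$, with empirical distribution close to that average.

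For $G$ of finite $C^1$ norm, the corresponding solutions and Euler polygons of $\dot x=G(x,w)$, $\dot v=\partial_xG(x,w)v$ converge uniformly to the relaxed solution. This follows from the Arzelà–Ascoli theorem and uniqueness. The convergence is uniform over compact sets of initial data and $C^1$-compact sets of maps $G$.

### Sufficiency

*Proof of Prop. 1.* There are $r,\kappa,c>0$ such that
$$L\psi\le-2\kappa+c|\bar H_ie|^2\quad\text{whenever }(x,w),(x+se,w)\in\mathcal Z_r.$$
Otherwise, counterexamples with $r=\kappa=1/j$ and $c=j$ would accumulate at a point of $\mathcal N_i$ with $L\psi\ge0$.

The function $V$ is $C^1$ and is smooth for $\xi\neq0$. On bounded sets, a derivative of total order at most two with $j$ differentiations in $\xi$ is $O(|\xi|^{2-j})$.

For a common input, we have $\dot V=2V\,L\psi$ and $\Delta H_i=s\bar H_ie$. Changing one input by $\Delta u$ changes $\dot V$ by $O(|\xi||\Delta u|)$ and $\Delta H_i$ by $O(|\Delta u|)$. Hence
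$$\partial_xV\,f+\partial_\xi V\,\Delta f\le-3\kappa V+c\big(|\Delta u|^2+|\Delta H_i|^2\big).\tag{10}$$
Integration proves the CT claim.

Now shrink $r$ so that consistency holds on $\mathcal Z_{2r}$. The Lipschitz constant of $f_\tau-f$ in $(x,u)$ on $\mathcal Z_r$ tends to zero. For points at distance at most $r$, this follows from convergence of the derivatives. For the other points, it follows from uniform convergence. Thus
$$x^+=x+\tau f+o(\tau),\qquad \xi^+=\xi+\tau\Delta f+o(\tau)(|\xi|+|\Delta u|)$$
uniformly. By the derivative bounds on $V$, the difference $V^+-V$ equals $\tau$ times the left side of (10), up to $o(\tau)(|\xi|^2+|\Delta u|^2)$. For small $\tau$, therefore,
$$V^+\le(1-2\kappa\tau)V+c\tau\big(|\Delta u|^2+|\Delta H_i|^2\big).\tag{11}$$
Since $|\Delta h|\le|\Delta y|+c|\Delta u|$, this gives (7) when $i=0$.

Because $h$ is $C^2$, the maps $(h\circ F_\tau-h)/\tau$ converge uniformly to $Cf$, together with their $(x,u)$-derivatives. Hence
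$$\Delta(Cf)=(\Delta h^+-\Delta h)/\tau+o(1)(|\xi|+|\Delta u|),$$
and (11) gives (8) when $i=1$.

Finally, fix $\tau$. Iterating (7) or (8) bounds $V$ at time $k-1$ in terms of the inputs and outputs up to time $k-1$. Combined with $|\Delta x_k|\le c(|\Delta x_{k-1}|+|\Delta u_{k-1}|)$, this yields (4). ∎

### Necessity

We first extract a recurrent trajectory along which an unobserved displacement does not decay exponentially. We then close this trajectory, and finally turn the displacement into a hidden pair.

**Lemma 1.** *Let Ass. 1 hold, and suppose that the secant condition of order $i$ fails. Then there are a relaxed input $\mu$ on $\mathcal W$ and a solution $z=(x,s,e):[0,\infty)\to\mathcal S$ of $\dot z=\Gamma(z,\mu_t)$ such that:*

- *(C1) $(z(t),w)\in\mathcal N_i$ for all $(t,w)\in\Sigma(\mu)$.*
- *(C2) $z(\cdot+T_j)\to z(\cdot)$ locally uniformly for some $T_j\to\infty$.*
- *(C3) The vector $v(t)=\exp\big(\int_0^ta(z(t'),\mu_{t'})\,dt'\big)e(t)$ satisfies $\lim_{t\to\infty}t^{-1}\log|v(t)|\ge0$.*

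*If $q=m=0$, then $x(0)$ can be chosen to be an equilibrium or strongly closable. If (1) is i-IOSS near $\mathcal Z$, then $s\equiv0$ and $\dot v=A(x,\mu_t)v$.*

*Proof.* The set $\mathcal N_i$ is nonempty and compact. In the space of continuous functions on it, the affine subspace $\{L\psi\}$ is disjoint from the open cone of strictly negative functions. The Hahn–Banach and Riesz theorems give a probability measure $\pi$ on $\mathcal N_i$ with
$$\int a\,d\pi\ge0,\qquad \int\partial_z\psi\,\Gamma\,d\pi=0\quad\text{for all }\psi.$$
Disintegrate $\pi=\nu(dz)\pi_z(dw)$. Apply (T1) to $B(z)=\Gamma(z,\pi_z)$, extended by zero outside $\mathcal S$.

The resulting paths have initial and final law $\nu$. Conditioning on the initial point and concatenating as a Markov chain gives a law on paths $[0,\infty)\to\mathcal S$ that is invariant under the unit time shift. Put $\mu_t=\pi_{z(t)}$.

Almost every path satisfies (C1), by Fubini's theorem and closedness of $\mathcal N_i$. Almost every path satisfies (C2), by Poincaré recurrence in path space. By Birkhoff's theorem, the limit in (C3) exists almost surely and has mean $\int a\,d\pi\ge0$. It is therefore nonnegative with positive probability. If $q=m=0$, the $x$-marginal of $\nu$ is invariant under the flow, so (T2) applies almost surely. Choose a path with all these properties.

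Direct differentiation gives $\dot v=\bar A(z,\mu_t)v$ and $s(t)=s(0)|v(t)|$. Suppose that (1) is i-IOSS near $\mathcal Z$ and $s(0)>0$. Then $x$ and $x+se$ are relaxed solutions with the same input and the same values of $h$. Approximate them by (T3) on $[0,T_j]$ and pass to the limit in (3). This gives $s(T_j)\le\beta(s(0),T_j)\to0$, contradicting (C2). ∎

**Definition 5 (Loop).** Let $0<\theta\le\delta$. A *$\delta$-loop with step $\theta$* consists of a $C^1$ map $G$ with $\|G-f\|_{C^1}\le\delta$, pairwise distinct points $\omega_k=(x_k,w_k)\in\mathcal Z_\delta$, matrices $M_k$ for $0\le k<N$, and a subspace $E_0\ne\{0\}$. With
$$T=N\theta,\qquad E_{k+1}=M_kE_k,\qquad M=(M_{N-1}\cdots M_0)|_{E_0},$$
these data must satisfy the following.

- (L1) $x_{k+1}=x_k+\theta G(\omega_k)$, where $x_N=x_0$.
- (L2) $\|M_k-I-\theta A(\omega_k)\|\le\delta\theta$, and $|\partial_xH_1(\omega_k)v|\le\delta|v|$ for all $v\in E_k$.
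- (L3) Either (a) $E_N=E_0$ and $M$ has spectral radius at least one, or (b) $T\ge\delta^{-2}$, $\|P_{E_N}-P_{E_0}\|\le\delta$ and $\|M\|\ge\mathrm e^{-\delta T}$.

**Lemma 2.** *Under the hypotheses of Thm. 1, suppose that the secant condition of order 1 fails. For every $\delta\in(0,1)$ and all sufficiently small $\tau>0$, there is a $\delta$-loop with step $\theta\in[(1-\delta)\tau,\tau]$.*

*Proof.* Take the trajectory of Lem. 1 with $i=1$, so that $s\equiv0$. Whenever a period $T$ has been fixed, we put $N=\lceil T/\tau\rceil$ and $\theta=T/N$. Then $\theta\le\tau$ and $\theta/\tau\to1$ as $\tau\to0$.

*Case 1: no inputs.* Let $\phi$ be the flow of $f$, and define
$$E(\xi)=\{v:\ C(\phi_t(\xi))\,\partial\phi_t(\xi)v=0\text{ for all }t\ge0\}.$$
The set $\{(\xi,v):v\in E(\xi)\}$ is closed, and $\partial\phi_t(\xi)E(\xi)\subseteq E(\phi_t(\xi))$. Differentiating the defining identity at $t=0$ shows that $\partial_xH_1(\xi)$ vanishes on $E(\xi)$. Put $x_*=x(0)$ and $E_0=E(x_*)$. By (C1), $v(0)\in E_0$.

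If $x_*$ is an equilibrium, take $G=f$, $N=1$, $\theta=\tau$, $x_0=x_*$ and $M_0=\partial\phi_\theta(x_*)$. Then $E_1=E_0$, and (C3) with the spectral radius formula gives (L3a). Conditions (L1) and (L2) hold for small $\tau$.

Otherwise, we choose a field $g$ and a periodic point $p$ of $g$ with least period $T$. If $x_*$ is periodic, take $g=f$ and $p=x_*$. As before, $\partial\phi_T(x_*)|_{E_0}$ satisfies (L3a).

If $x_*$ is not periodic, (T2) gives triples $(g_j,p_j,T_j')$ with accuracy tending to zero. Since $f(x_*)\neq0$, the $p_j$ are eventually not equilibria, and we may take $T_j'$ to be the least period. We have $\phi_{T'_j}(x_*)\to x_*$.

We claim that $T_j'\to\infty$. A finite positive limit point would make $x_*$ periodic. The limit point zero would give $f(x_*)=0$, because $g_j$ has mean zero along its periodic orbit.

Every limit of the subspaces $\partial\phi_{T_j'}(x_*)E_0$ lies in $E_0$ and has the same dimension. These subspaces therefore converge to $E_0$. By (C3), $\partial\phi_{T'_j}(x_*)|_{E_0}$ satisfies (L3b) for large $j$. Take $(g,p,T)=(g_j,p_j,T'_j)$ with $j$ large.

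In both situations, put
$$G=(\phi^g_\theta-\mathrm{id})/\theta,\qquad x_k=\phi^g_{k\theta}(p),\qquad M_k=\partial\phi_\theta(\phi_{k\theta}(x_*)).$$
The $x_k$ are distinct, (L1) holds, and $G\to g$ in $C^1$ as $\theta\to0$. Moreover, $E_k\subseteq E(\phi_{k\theta}(x_*))$, and $x_k$ is as close to $\phi_{k\theta}(x_*)$ as we wish. Uniform continuity of $A$ and $\partial_xH_1$ gives (L2).

*Case 2: $q+m\ge1$.* We close the orbit by modifying $f$ only at input values that $\mu$ does not use.

Let $w^1$ be the first input coordinate and $\iota$ the corresponding unit vector. Let $b$ be the supremum of $w^1$ over $\Sigma(\mu)$. Fix a smooth $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1/2,\infty)$. For $\varepsilon>0$ and $p\in\mathbb R^n$, define
$$G_p(x,w)=f(x,w)+\chi\Big(\frac{w^1-b}{\varepsilon}\Big)\Big[2f(x,w-\varepsilon\iota)-f(x,w-2\varepsilon\iota)-f(x,w)+p\Big].$$
For $p=0$, the bracket is uniformly $o(\varepsilon)$ and its Jacobian is uniformly $o(1)$ as $\varepsilon\to0$. Hence
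$$\|G_p-f\|_{C^1}\le o(1)+c|p|/\varepsilon.\tag{12}$$
We have $G_p=f$ for $w^1\le b$. For $b-\varepsilon/2<w^1\le b$, substitution gives the exact identity
$$\tfrac12G_p(x,w+\varepsilon\iota)+\tfrac12G_p(x,w-\varepsilon\iota)=f(x,w)+\tfrac12p.\tag{13}$$

Fix $\varepsilon$ sufficiently small in terms of $\delta$. Choose $\ell>0$ with $\exp(\ell\sup\|A\|)\le3/2$. By the definition of $b$, the function $\eta(t)=\mu_t\{w^1>b-\varepsilon/2\}$ has positive integral over some interval of length $\ell$. Time shifts preserve (C1)–(C3) and the bound $w^1\le b$, so we may assume that this interval is $[0,\ell]$.

On $[0,\ell]$, define $\mu'_t$ by splitting the mass of $\mu_t$ at each $w$ with $w^1>b-\varepsilon/2$ equally between $w\pm\varepsilon\iota$. By (13),
$$G_p(x,\mu'_t)=f(x,\mu_t)+\tfrac12\eta(t)p\quad\text{for all }x.\tag{14}$$
Let $\Psi(\xi,p)$ be the state at time $\ell$ reached from $\xi$ under (14). Then $\Psi(x(0),0)=x(\ell)$ and
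$$\partial_p\Psi(x(0),0)=\tfrac12\int_0^\ell\eta(t)\Phi(\ell,t)\,dt,$$
where $\Phi$ is the transition matrix of $A(x(t),\mu_t)$. This derivative is invertible, since $\|\Phi(\ell,t)-I\|\le1/2$.

Take $T=T_j>\ell$ from (C2). Use the relaxed input $\mu_t$ on $[\ell,T)$ and $\mu'_{t-T}$ on $[T,T+\ell]$. Apply (T3) on each piece, with $t_k=\ell+k\theta$. By arbitrarily small decreases of their first coordinates, make the $w_k$ pairwise distinct, keeping $w^1_k\le b$ for $t_k<T$. Starting from $x_0=x(\ell)$ and $v_0=v(\ell)$, define
$$x_{k+1}=x_k+\theta G_p(x_k,w_k),\qquad M_k=I+\theta\,\partial_xG_p(x_k,w_k),\qquad v_{k+1}=M_kv_k.$$

The steps with $t_k<T$ use $f$ and do not depend on $p$. As $N\to\infty$, the continuous map $p\mapsto x_N$ therefore converges locally uniformly to $\Psi(x(T),\cdot)$. As $j\to\infty$, the latter converges locally uniformly to $\Psi(x(0),\cdot)$.

For each sufficiently small $\rho>0$, the map $\Psi(x(0),\cdot)$ has nonzero Brouwer degree over $x(\ell)$ on the ball $|p|<\rho$. Consequently, if $j$ is large and then $N$ is large, some $|p|<\rho$ gives $x_N=x_0$. We take this $p$, and set $G=G_p$ and $E_0=\operatorname{span}v_0$. This proves (L1).

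Put $t_k'=t_k$ if $t_k<T$, and $t'_k=t_k-T$ otherwise. By (T3), (14), (C2) and continuous dependence,
$$\max_{0\le k\le N}\Big(|x_k-x(t'_k)|+\Big|\frac{v_k}{|v_k|}-e(t_k')\Big|\Big)\tag{15}$$
is as small as we wish, provided that $\rho$ is small, then $j$ is large, and then $N$ is large. Also $|v_N|/|v_0|\ge c|v(T)|$ with $c$ independent of $j$, because the second piece has fixed length. Since $t_N'=t'_0=\ell$, (15) and (C3) give (L3b).

Finally, each $(t'_k,w_k)$ is within $o(1)$ in time and $\varepsilon+o(1)$ in input of some $(t,w)\in\Sigma(\mu)$, as $N\to\infty$. At that point, $\partial_xH_1(x(t),w)e(t)=0$ by (C1). Uniform continuity, (12) and (15) now give (L2), $\omega_k\in\mathcal Z_\delta$ and $\|G-f\|_{C^1}\le\delta$. The parameters are fixed in the order $\varepsilon,\rho,j$, after which every sufficiently large $N$ works. ∎

**Lemma 3.** *Let Ass. 1 hold. For every $\varepsilon>0$ there is $\delta>0$ with the following property. Given a $\delta$-loop with step $\theta$, there is a $C^1$ map $\hat G$ with $\|\hat G-f\|_{C^1}\le\varepsilon$ such that $x^+=x+\theta\hat G(x,w)$ has a hidden pair in $\mathcal Z_\varepsilon$.*

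*Proof.* All $O(\cdot)$ and $o(1)$ terms refer to $\delta\to0$ and are uniform over loops.

*Step 1: making the subspaces periodic.* Suppose that (L3b) holds. For small $\delta$, all $M_k$ are invertible, and $J=I+P_{E_0}-P_{E_N}$ maps $E_N$ onto $E_0$. Choose unit vectors $\xi_1,\xi_2\in E_0$ with $\xi_2^\top JM\xi_1=\|JM\|$, and put $K_\pm=(I\pm\delta\xi_1\xi_2^\top)J$. As endomorphisms of $E_0$,
$$\operatorname{tr}(K_\pm M)=\operatorname{tr}(JM)\pm\delta\|JM\|.$$
For one choice $K\in\{K_+,K_-\}$, the spectral radius of $KM$ is therefore at least $\delta(1-\delta)\mathrm e^{-\delta T}/n$. Also, $\|K-I\|\le3\delta$.

Put $K_k=I+(k/N)(K-I)$. Replace $M_k$ by $\mathrm e^{2\delta\theta}K_{k+1}M_kK_k^{-1}$ and $E_k$ by $K_kE_k$. Since $1/N\le\theta$ and $M_k-I=O(\theta)$, each $M_k$ changes by $O(\delta\theta)$. Hence (L2) persists with $O(\delta)$ in place of $\delta$.

Now $E_N=E_0$, and the return map $\mathrm e^{2\delta T}KM$ has spectral radius at least $\delta(1-\delta)\mathrm e^{1/\delta}/n$. This exceeds one for small $\delta$. We may thus assume (L3a) and extend all data $N$-periodically.

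*Step 2: making the linearized output exactly zero.* Let $C_k=C(x_k)$, $Q_k=C_k^\dagger C_k$ and $\Pi_k=I-Q_k=P_{\ker C_k}$. By constant rank, $C^\dagger$ is $C^1$ near $\mathcal X$. Thus $C^\dagger_k=O(1)$ and $C_{k+1}^\dagger-C_k^\dagger=O(\theta)$. From (L1), (L2) and symmetry of the second derivative of $h$,
$$C_{k+1}M_k-C_k=\theta\,\partial_x(Cf)(\omega_k)+o(1)\theta.$$
For a unit vector $v\in E_k$, (L2) gives $C_kv=O(\delta)$ and $\partial_x(Cf)(\omega_k)v=O(\delta)$. Therefore
$$\begin{aligned}\Pi_{k+1}M_kv-M_k\Pi_kv={}&(M_k-I)Q_kv-C_{k+1}^\dagger(C_{k+1}M_k-C_k)v\\&-(C^\dagger_{k+1}-C^\dagger_k)C_kv=o(1)\theta.\end{aligned}\tag{16}$$
Moreover, $|\Pi_kv|\ge1/2$ for small $\delta$.

Set $E_k'=\Pi_kE_k\subseteq\ker C_k$. Define $M_k'\Pi_kv=\Pi_{k+1}M_kv$ for $v\in E_k$, and let $M_k'=M_k$ on $(E'_k)^\perp$. By (16),
$$\|M_k'-I-\theta\,\partial_xG(\omega_k)\|=o(1)\theta.\tag{17}$$
The return map on $E_0'$ is conjugate to that on $E_0$, so it has an eigenvalue of modulus at least one. Taking the real or imaginary part of an eigenvector solution gives a bounded sequence $(v_k)_{k\le0}$ with
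$$v_{k+1}=M_k'v_k,\qquad v_k\in\ker C_k,\qquad v_0\ne0.$$

*Step 3: passing to the nonlinear system.* By the constant rank theorem, the level set of $h$ through $x_k$ is locally a graph over its tangent space $\ker C_k$. There is therefore a local $C^1$ diffeomorphism $\Lambda_k$ with
$$\Lambda_k(0)=x_k,\qquad \partial\Lambda_k(0)=I,\qquad h(\Lambda_k(v))=h(x_k)\quad\text{for small }v\in\ker C_k.$$
Choose these maps periodically in $k$. Near $\omega_k$, define
$$G_k(x,w)=\theta^{-1}\big[\Lambda_{k+1}\big(M_k'\Lambda_k^{-1}(x)\big)-x\big]+\partial_wG(\omega_k)(w-w_k).$$
Then $G_k(\omega_k)=G(\omega_k)$. By (17), the Jacobians of $G_k$ and $G$ at $\omega_k$ differ by $o(1)$.

Fix a smooth function $\zeta$ that is supported in the unit ball and equals one near zero. With $\omega=(x,w)$, put
$$\hat G(\omega)=G(\omega)+\sum_{k=0}^{N-1}\zeta\Big(\frac{\omega-\omega_k}{\sigma}\Big)\big(G_k(\omega)-G(\omega)\big).$$
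The $\omega_k$ are distinct, so the supports are disjoint for small $\sigma$. Since $G_k-G$ vanishes at $\omega_k$, the mean value theorem gives
$$\limsup_{\sigma\to0}\|\hat G-G\|_{C^1}\le c\max_k\|\partial(G_k-G)(\omega_k)\|=o(1),$$
where $c$ depends only on $\zeta$. Thus $\|\hat G-f\|_{C^1}\le\varepsilon$ if $\delta$ is small and $\sigma$ is then chosen small.

For sufficiently small $\lambda>0$, both $x_k$ and $\tilde x_k=\Lambda_k(\lambda v_k)$, $k\le0$, solve $x^+=x+\theta\hat G(x,w_k)$ and stay in $\mathcal Z_\varepsilon$. Their outputs agree, and $\tilde x_0\neq x_0$. ∎

*Proof of Thm. 1.* By Prop. 1, statement 4 implies statements 2 and 3. Statement 2 implies statement 1. It remains to show that statements 1 and 3 fail whenever statement 4 fails.

By Lem. 2, we can choose $\delta(\tau)\to0$ so slowly that, for each small $\tau$, there is a $\delta(\tau)$-loop with step $\theta(\tau)\in[(1-\delta(\tau))\tau,\tau]$. Lem. 3 then gives maps $\hat G_\tau\to f$ in $C^1$ such that
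$$F_\tau=x+\theta(\tau)\hat G_\tau$$
has a hidden pair in $\mathcal Z_{\varepsilon(\tau)}$, with $\varepsilon(\tau)\to0$. The family is consistent, because $f_\tau=(\theta(\tau)/\tau)\hat G_\tau\to f$ in $C^1$. This disproves statement 1 and proves the last part of the theorem.

Suppose next that statement 3 holds, and take the trajectory of Lem. 1 with $i=1$. On $[0,T]$, approximate $\mu$ by step inputs $w^\theta$ as in (T3). Let $(x^\theta,v^\theta)$ be the solution and variational solution starting from $(x(0),v(0))$. For small $\theta$, $(x^\theta,w^\theta)$ lies in the interior of the set $\mathcal Z_r$ of statement 3.

Apply (4) to the initial states $x(0)$ and $x(0)+\lambda v(0)$, divide by $\lambda^2$, and let $\lambda\to0$. This gives
$$|v^\theta(T)|^2\le c\,\mathrm e^{-\kappa T}+c\int_0^T|\partial_xH_1(x^\theta,w^\theta)v^\theta|^2\,dt.$$
By (C1), the integral tends to zero as $\theta\to0$. Hence $|v(T)|^2\le c\,\mathrm e^{-\kappa T}$ for all $T$, contradicting (C3). ∎

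### Remaining proofs

*Proof of Cor. 1.* Prop. 1 shows that (c) implies (b) and the final assertion. Statement (b) implies both i-IOSS and statement 3 of Thm. 1, and hence (a).

Assume (a). By Thm. 1, there are $\psi$ and $\kappa>0$ with $L\psi\le-\kappa$ on $\mathcal N_1$. Suppose that (c) fails, and take the trajectory of Lem. 1 with $i=0$. Let $w(t)\in\mathcal W$ be the barycenter of $\mu_t$. Since $\Gamma$ and $a$ are affine in $w$, this input generates the same $z$ and $v$.

We have $s\equiv0$ and $C(x(t))v(t)\equiv0$. Differentiation gives $\partial_x(Cf)(x(t),w(t))v(t)=0$ almost everywhere, so $(z(t),w(t))\in\mathcal N_1$. Therefore
$$\frac{d}{dt}\big(\log|v|+\psi(z)\big)=L\psi\le-\kappa\quad\text{almost everywhere}.$$
Since $\psi$ is bounded on $\mathcal S$, this contradicts (C3). ∎

*Proof of Cor. 2.* The stated identity implies (5). Conversely, (5) gives a polynomial $\psi$ and $\kappa>0$ such that the polynomial $-L\psi-\kappa$ is strictly positive on $\mathcal N_1$. By Schmüdgen's theorem [16], every polynomial that is strictly positive on a compact set $\{g_1\ge0,\dots,g_l\ge0\}$ has a representation of the stated form. ∎

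*Proof of Thm. 2.* Let $(j,\lambda)$ be $(2,2)$ or $(3,1/2)$. For two solutions with the same $d$, the quantity $\zeta=x_1^{-\lambda}\Delta x_j$ satisfies
$$\dot\zeta=-(x_j^2+x_j\tilde x_j+\tilde x_j^2)\,\zeta.$$
The bracket is at least $(\Delta x_j)^2/4$. While $x_1\in[1/2,7/2]$, we obtain $\frac{d}{dt}\zeta^2\le-c\zeta^4$, and thus
$$\zeta(t)^2\le\frac{\zeta(0)^2}{1+ct\,\zeta(0)^2}.$$
Together with $\Delta x_1=\Delta y$, this proves i-IOSS on $\mathcal Z_{1/2}$. With held inputs, $x_1$ is monotone between samples, so the same estimate applies to the exact discretization. There we also use $\Delta x_1^+=\mathrm e^{\tau d}\Delta y$.

Now fix an RK method, and let $R$ be its stability function. It is rational with $R(0)=R'(0)=1$, so it is not the exponential function. Near zero, therefore,
$$\varphi(s):=\log R(s)=s+\alpha s^\nu+O(s^{\nu+1})$$
for some $\alpha\ne0$ and some integer $\nu\ge2$.

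The method acts on (9) componentwise. It gives $x_1^+=R(\tau d)x_1$, and its update for $x_j$ fixes zero with derivative $R(\lambda\tau d)$. Use the 3-periodic input
$$d_0=d_1=\tfrac14,\qquad d_2=\tau^{-1}\varphi^{-1}\big(-2\varphi(\tau/4)\big)=-\tfrac12+O(\tau).$$
Then $\sum_{k=0}^2\varphi(\tau d_k)=0$. The trajectory through $(2,0,0)$ is thus 3-periodic, and it stays in $\mathcal Z$ for small $\tau$. The logarithm of its multiplier in the $x_j$-direction is
$$\sum_{k=0}^2\big[\varphi(\lambda\tau d_k)-\lambda\varphi(\tau d_k)\big]=\alpha(\lambda^\nu-\lambda)\big(2+(-2)^\nu\big)(\tau/4)^\nu+O(\tau^{\nu+1}).$$
Here $2+(-2)^\nu\ne0$, and $\lambda^\nu-\lambda$ has opposite signs for $\lambda=2$ and $\lambda=1/2$. For one of the two indices $j$, the multiplier therefore exceeds one for all small $\tau$.

The three-step map of that coordinate has a repelling fixed point at zero. It thus has arbitrarily small nonzero backward orbits converging to zero. Replacing the $j$-th coordinate of the periodic trajectory by such an orbit changes neither the input nor the output. The two trajectories form a hidden pair in $\mathcal Z$. ∎
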